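# The Limit of Online Channel Assignment in Networks with Many Channels: Monitoring Beyond 1 − 1/e Requires Polynomially More Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how much coverage $n$ sniffers can keep in a changing network with $k$ channels, if they may not switch channels much more often than a schedule that knows the future. Known algorithms keep about $1-1/e$ of the optimum, and the known obstacles to doing better are computational. We prove that the barrier remains when computation and communication are free. For every $\varepsilon>0$, once $k$ exceeds a constant depending on $\varepsilon$, any online algorithm that keeps a fraction $1-1/e+\varepsilon$ must, on some sequences, switch $n^{\Omega_\varepsilon(1)}$ times as often as an offline schedule that covers every node. The bound holds for randomized algorithms. It uses general, not necessarily geometric, overhearing relations. In contrast, a randomized algorithm attains the fraction $1-1/e$ in expectation with a switching overhead independent of $n$. For each fixed $k\ge2$, the threshold for such a bounded overhead is exactly $1-(1-1/k)^k$. The lower bound also shows that $1-1/e$ is the information-theoretic limit for chasing submodular objectives under partition constraints with subpolynomial competitive recourse.

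## I. INTRODUCTION

In passive monitoring of a multi-channel wireless network, each sniffer listens to one channel and captures the nearby nodes that use it. The *optimal sniffer-channel assignment* (OSCA) problem is to choose these channels so as to maximize the total weight of the captured nodes. When the network changes, the assignment must follow. Retuning a radio takes time, so a monitor has to keep its coverage high while switching rarely.

Shin and Bagchi [2] and Chhetri *et al.* [3] gave centralized algorithms with ratio $1-1/e$ for a static network. Shin, Bagchi, and Wang [1] obtained this ratio with a distributed algorithm that adapts to network changes. They pointed out the cost of switching, but did not bound the number of switches. A framework for such bounds is *competitive recourse*, developed by Bhattacharya *et al.* [6], in which an algorithm's changes are compared with those of the best offline schedule. Buchbinder, Naor, and Wajc [7] applied it to changing monotone submodular objectives under partition constraints, a class that contains OSCA. Their algorithm keeps a fraction $1-1/e-\varepsilon$ of a given target with $O(\varepsilon^{-1}\log(nk/\varepsilon))$ times the offline number of switches. Feldman *et al.* [8] treat further constraints.

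These works leave open whether an online monitor can get closer to the optimum. The evidence given in [7] that $1-1/e$ is optimal consists of NP-hardness and query lower bounds for a *single* instance (see also [4], [5]). Those bounds say nothing about an operator who sees the whole network and solves each instance exactly. In a related model, with insertions into a fixed coverage instance and constant recourse per step, unlimited computation does raise the ratio to $3/4$ [9]. Unconditional lower bounds based on probabilistically checkable proofs (PCPs) and locally testable codes are known for *sensitivity* [10]–[12]. They concern outputs that depend only on the current input, and they make no comparison with an offline schedule.

This paper shows that $1-1/e$ is a limit of online monitoring itself.

- For any fixed fraction above $1-1/e$, and a sufficiently large constant number of channels, every online algorithm has a switching overhead polynomial in $n$ (Theorem 1, the main result). No complexity assumption is needed. As in [1], the overhearing relation may be arbitrary.
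- For every $k\ge2$, the overhead is $\Omega(\log n)$ at any fixed fraction above $\rho_k=1-(1-1/k)^k$ (Theorem 2).
- Below $\rho_k$, and in particular at $1-1/e$, a randomized algorithm has expected overhead independent of $n$, given either coverage targets or a price per switch (Theorem 3).

To prove Theorem 1, we arrange the sniffers in levels. Large levels change rarely and small levels change often. Each level stores an encoded secret, which the network reveals one symbol at a time. It also stores proofs that the larger levels agree with the symbols currently revealed. The offline schedule writes each secret once, whereas an online algorithm would have to rewrite it for almost every symbol. If it does not, almost no node finds three levels that cooperate. A covering gadget then shows that the levels perform almost as if they were independent.

Several ingredients have precedents. Attaching proofs of proximity to a replicated codeword comes from the relaxed locally decodable codes of [13]. Layered proof systems appear in [15]. The gadget is a hierarchical variant of Feige's partition systems [4]. The analysis of our consistency test follows ideas of Feige and Kilian [16] and of Impagliazzo, Kabanets, and Wigderson [17]. The algorithm adapts the fixed-share method [18], [19], and the ratio $\rho_k$ is known for static welfare maximization [20]. The only substantial result used without proof is the existence of PCPs of proximity.

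Section II formulates the problem and states the lower bounds. Section III constructs the hard sequences, and Section IV gives the algorithm. Section V contains notes, and Section VI concludes. The proofs are in the Appendix.

## II. PROBLEM FORMULATION

### A. Online OSCA with Switching Costs

There are a set $S$ of $n$ sniffers and a set $C$ of $k\ge2$ channels. A *network* is a finite set of nodes. Each node $v$ has a weight $w_v\ge0$, a channel $c(v)$, and a set $\Gamma(v)\subseteq S$ of sniffers that can overhear it. An assignment $x\in C^S$ *covers* $v$ if $x_s=c(v)$ for some $s\in\Gamma(v)$.

At time $t=1,\dots,T$, an online algorithm sees the whole current network and then chooses an assignment $x_t$. Let $f_t(x)$ be the weight that $x$ covers at time $t$. Starting from a fixed $x_0$, the schedule $\vec x=(x_1,\dots,x_T)$ makes

$$W(\vec x)=\sum_{t=1}^T\bigl|\{s: x_{t,s}\ne x_{t-1,s}\}\bigr|$$

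switches. The algorithm may be randomized. The sequence of networks does not depend on its random choices.

We consider two ways of trading coverage against switching. In both, the additive constant $A$ may depend on all parameters but not on the sequence.

**Target model** [7]. Each network comes with a target $V_t\le\max_x f_t(x)$. An algorithm is *$(\alpha,\beta)$-competitive* if

$$\mathbb E f_t(x_t)\ge\alpha V_t\quad\text{for all }t,\qquad \mathbb E\,W(\vec x)\le\beta\,W(\vec x^*)+A$$

for every schedule $\vec x^*$ that meets all targets.

**Price model.** Each switch costs $\lambda>0$ units of coverage. An algorithm is *$(\alpha,\beta)$-competitive* if, for every schedule $\vec x^*$,

$$\mathbb E\Bigl[\sum_t f_t(x_t)-\lambda W(\vec x)\Bigr]\ge\alpha\sum_t f_t(x_t^*)-\beta\lambda W(\vec x^*)-A.$$

### B. Hardness of Online OSCA

Call the pair $(n,k)$ *$(\alpha,\vartheta)$-hard* if there is a price $\lambda>0$ with the following property. For arbitrarily large $T$, there is a distribution over sequences of $T$ networks, each of total weight 1, such that:

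- **(H1)** Every sequence has a schedule $\vec x^*$ that covers all nodes at all times and satisfies $\lambda W(\vec x^*)\le\vartheta T$.
- **(H2)** Every online algorithm, whatever its computational power, satisfies $\mathbb E[\sum_t f_t(x_t)-\lambda W(\vec x)]\le\alpha T$.

In that case every $(\alpha+\varepsilon,\beta)$-competitive algorithm has $\beta\ge\varepsilon/\vartheta$, both in the target model and in the price model with price $\lambda$. In the target model, take $V_t=1$ to get $\varepsilon T\le\lambda\,\mathbb E W(\vec x)\le\beta\vartheta T+\lambda A$. In the price model, the definitions give $\varepsilon T\le\beta\vartheta T+A$. In either case, let $T\to\infty$.

**Theorem 1:** *For every $\varepsilon\in(0,1)$ there are $k_0$, $n_0$, and $\delta>0$ such that $(n,k)$ is $(1-1/e+\varepsilon,\ n^{-\delta})$-hard for all $k\ge k_0$ and $n\ge n_0$. Hence every $(1-1/e+2\varepsilon,\beta)$-competitive algorithm has*

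$$\beta\ge\varepsilon n^{\delta},$$

*in the target model and, for a suitable price, in the price model. In the hard networks, the number of sniffers that overhear a node is bounded in terms of $\varepsilon$ alone.*

A weaker bound holds for every number of channels.

**Theorem 2:** *Let $k\ge2$, $\varepsilon\in(0,1)$, $D=k\lceil k/\varepsilon\rceil$, and $n\ge D$. Then $(n,k)$ is $(\rho_k+\varepsilon,\ 1/\lfloor\log_D n\rfloor)$-hard.*

## III. THE HARD SEQUENCES FOR ONLINE OSCA

The construction has two components: a test that a stored table can pass for few values of a secret symbol, and a covering gadget. We then combine them into networks.

### A. Testing a Table Against a Claim

**Secrets and claims.** Let $B$ be a power of two, to be fixed in Lemma 1, and let $r$ be a growing parameter. A *secret* is a string $\mu\in[B]^r$. Fix a binary linear code

$$\mathrm{Enc}:[B]^r\to\{0,1\}^m$$

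with $m=O(r\log B)$ and relative distance at least $1/4$. Such a code exists by the Gilbert–Varshamov bound.

A *claim* $\kappa=(p,b)\in[r]\times[B]$ asserts that $\mu_p=b$. Let $K_\kappa=\{\mathrm{Enc}(\mu):\mu_p=b\}$. This is an affine subspace, so a circuit of size polynomial in $m$ recognizes it.

We use PCPs of proximity, also called assignment testers [13], in the following form [14, Section 9]. Auxiliary symbols are written in binary.

**Fact:** *There are absolute constants $q$ and $\gamma_0>0$ with the following property. For every satisfiable Boolean circuit on inputs $X$, there is a list of constraints, of length polynomial in the circuit size, each on at most $q$ Boolean variables from $X$ and an auxiliary set $Y$, such that:*

1. *every accepted input extends to an assignment that satisfies all constraints;*
2. *an assignment whose restriction to $X$ has relative distance $d$ from the set of accepted inputs violates at least a fraction $\gamma_0d$ of the constraints.*

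Apply this to each $K_\kappa$, with $X=\{X_1,\dots,X_m\}$, to get a list $\Phi_\kappa$. By repeating the lists cyclically, we give them a common length $M=\mathrm{poly}(m)$. Property 2 then holds with $\gamma=\gamma_0/2$. By repeating variables, we make each constraint a predicate with exactly $q$ arguments.

**Questions and answers.** Fix a claim $\kappa$ and integers $J\ge\ell\ge1$. An *item* is a pair in $[M]\times[m]$, which names a constraint of $\Phi_\kappa$ and a variable of $X$. It has $q+1$ *slots*: the $q$ arguments of the constraint, followed by that variable.

A *question* is a sequence of $2J$ items. The set $\mathcal Q=([M]\times[m])^{2J}$ of questions does not depend on $\kappa$. An *answer* gives one bit for every slot of every item. It is *valid* if the bits of each item satisfy that item's constraint. A *strategy* maps every question to a valid answer.

**Probes.** Consider the following experiment.

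1. Draw $h\in\{0,\dots,J-1\}$ and $Q\in\mathcal Q$ uniformly.
2. Draw a uniform ordered list of $h+\ell$ distinct positions of $Q$.
3. Select a uniform slot in each of the first $h$ listed items. Let $z=(z_1,\dots,z_h)$ be the variables in these slots.
4. Select the last slot in each of the other $\ell$ listed items. Let $\xi\in[m]^\ell$ be the indices of the variables in these slots.

The pair $(z,\xi)$ is a *probe*. Note that $\xi$ is uniform and independent of $z$. An *extension* of a probe is a question together with selected slots, drawn from the conditional distribution given the probe. The *reading* of an answer is the pair $(a,a')\in\{0,1\}^h\times\{0,1\}^\ell$ of its bits in the selected slots. A strategy sees the question but not the selection.

**The test.** A *table* is a map $\Theta:[m]^\ell\to\{0,1\}^\ell$. Given strategies $P$ and $P'$, draw a probe and two independent extensions of it, one for each strategy. The test *passes* if the two readings are equal and their second part is $\Theta(\xi)$. Let $\mathrm{val}(\Theta,\kappa)$ be the maximum passing probability over all $P$ and $P'$.

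The table $\xi\mapsto\mathrm{Enc}(\mu)|_\xi$ has value 1 for every true claim about $\mu$. The next lemma says that no table can be prepared for an unknown symbol.

**Lemma 1:** *For every $\eta>0$ there are $B,\ell,J$, independent of $r$, such that every table $\Theta$ and every $p\in[r]$ satisfy*

$$\frac1B\sum_{b\in[B]}\mathrm{val}\bigl(\Theta,(p,b)\bigr)\le\eta.$$

### B. A Hierarchical Covering Gadget

Let $R\ge2$ be an integer and $L=R^2$. Take a finite rooted tree whose leaves all have depth $L$. For $1\le j\le L$, *mark* each vertex of depth $j$ independently with probability $1/(L-j+1)$. The root is not marked. A vertex *wins* if it is marked and none of its proper ancestors is marked.

All leaves are marked, so every root-to-leaf path contains exactly one winner. A set of $L$ vertices without long chains does much worse. Define

$$\psi(a_1,\dots,a_L)=1-\exp\Bigl(-\frac{1+2/R}{L}\sum_{j\le L-R}a_j\Bigr)+\frac1L\sum_{j>L-R}a_j.$$

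On nonnegative vectors, $\psi$ is nonnegative, nondecreasing, and concave. Moreover,

$$\psi(1,\dots,1)\le1-e^{-1-2/R}+\frac1R\le1-\frac1e+\frac2R.\tag{1}$$

**Lemma 2:** *Let $\mathcal A$ be a set of non-root vertices, with $a_j$ of them at depth $j$. If no root-to-leaf path contains three vertices of $\mathcal A$, then $\mathcal A$ contains a winner with probability at most $\psi(a_1,\dots,a_L)$.*

### C. The Networks

Given $\varepsilon$, set

$$R=\lceil6/\varepsilon\rceil,\qquad L=R^2,\qquad H=\lceil3L/\varepsilon\rceil,\qquad\eta=\frac{\varepsilon}{3L^3H^3},\tag{2}$$

and take $B,\ell,J$ from Lemma 1. All of these are constants.

**Channels and sniffers.** Let $C_0$ be the set of binary strings of length $\ell+2J(q+1)(L-1)$, and let $k_0=|C_0|$. We identify $C_0$ with a subset of $C$. The other channels carry no nodes.

There are $L$ levels. An *address* of level $j$ is an element $(Q^1,\dots,Q^{j-1},\xi)$ of $\mathcal Q^{j-1}\times[m]^\ell$. Put $N=|\mathcal Q|^{L-1}m^\ell$. Level $j$ has

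$$n_j=Nr^{L-j}$$

*cells*, divided equally among its addresses. Thus a cell is specified by an address and a copy index. Each cell $Z$ consists of $k_0$ sniffers $(Z,\sigma)$, one for each $\sigma\in C_0$.

Under an assignment, $Z$ *offers* the string $\chi\in C_0$ on channel $c\in C_0$ if the sniffer $(Z,c\oplus\chi)$ is tuned to $c$. Each sniffer accounts for at most one offer. Hence

$$\text{on a uniform channel of }C_0\text{, a cell offers at most one string in expectation.}\tag{3}$$

The cell *holds* $\chi$ if every $(Z,\sigma)$ is tuned to $\sigma\oplus\chi$. It then offers $\chi$ on every channel of $C_0$.

Fix claims $\kappa_1,\dots,\kappa_L$. At a cell with address $(Q^1,\dots,Q^{j-1},\xi)$, we parse a string of $C_0$ as $\ell$ *table bits*, then answers to $Q^1,\dots,Q^{j-1}$, then unused bits. The string is *valid* if its answer to $Q^i$ is valid for $\kappa_i$ for every $i<j$.

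**Nodes.** The network $\mathcal N(\kappa_1,\dots,\kappa_L)$ has one node for each outcome of the following experiment. The weight of a node is the probability of its outcome.

1. Independently for each $i\in[L]$, draw a probe $(z^i,\xi^i)$ for $\kappa_i$, and let $h_i$ be the length of $z^i$. For each $j>i$, draw an independent extension of this probe, with question $Q^{i,j}$. We call these choices *track $i$*.
2. For each $j$, let $Z_j$ be the level-$j$ cell with address $(Q^{1,j},\dots,Q^{j-1,j},\xi^j)$ and an independent uniform copy index.
3. The *label* of a string at $Z_j$ is the concatenation
$$(a'_1,a_1,\ \dots,\ a'_{j-1},a_{j-1},\ a'_j),$$
where $(a_i,a'_i)$ is the reading of its answer to $Q^{i,j}$, and $a'_j$ is its table bits.
4. Form the tree whose depth-$j$ vertices are all binary strings of length $j\ell+h_1+\dots+h_{j-1}$, ordered by the prefix relation. Mark it as in Section III-B.
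5. Give the node an independent uniform channel $c\in C_0$. It is overheard by exactly those sniffers $(Z_j,c\oplus\chi)$ for which $\chi$ is valid at $Z_j$ and its label wins.

The node is therefore covered exactly when some $Z_j$ offers on $c$ a valid string with a winning label. At most $Lk_0$ sniffers overhear it. Each $Z_j$ is uniform among the cells of level $j$, whatever the claims are.

**Full coverage.** Suppose that each $\kappa_i$ is true of a secret $\mu^i$. Let $g^i$ be a satisfying assignment of $\Phi_{\kappa_i}$ that extends $\mathrm{Enc}(\mu^i)$. Let every cell with address $(Q^1,\dots,Q^{j-1},\xi)$ hold the string that has table bits $\mathrm{Enc}(\mu^j)|_\xi$, answers each $Q^i$ according to $g^i$, and is zero elsewhere.

These strings are valid. For every node, their labels at $Z_1,\dots,Z_L$ form a root-to-leaf path, so one of them wins. This *honest assignment* covers every node. Its level $j$ depends only on $g^1,\dots,g^{j-1}$ and $\mu^j$.

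**Coverage with outdated levels.** Write a level-$i$ cell as $(\omega,\xi)$, where $\omega$ consists of its questions and its copy index. Given an assignment $x$, a channel $c\in C_0$, and $u\in[H]$, define a table $\Theta^x_{c,\omega,u}$ as follows. Its value at $\xi$ is the table bits of the lexicographically $u$-th string that $(\omega,\xi)$ offers on $c$, or zero if there is no such string. Put

$$\mathrm{val}_i(x,\kappa)=\mathbb E_{c,\omega,u}\,\mathrm{val}\bigl(\Theta^x_{c,\omega,u},\kappa\bigr),$$

with $c,\omega,u$ independent and uniform. The tables do not depend on any claim. So Lemma 1 gives, for every $x$, $i$, and $p$,

$$\frac1B\sum_{b\in[B]}\mathrm{val}_i\bigl(x,(p,b)\bigr)\le\eta.\tag{4}$$

Let $d_i(x,x')$ be the number of level-$i$ sniffers on which $x$ and $x'$ differ.

**Lemma 3:** *For any assignments $x,x^{(1)},\dots,x^{(L)}$, the coverage of $x$ in $\mathcal N(\kappa_1,\dots,\kappa_L)$ is at most*

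$$1-\frac1e+\frac{2\varepsilon}3+\sum_{i=1}^L\frac{d_i(x,x^{(i)})}{n_i}+L^2H^3\sum_{i=1}^L\mathrm{val}_i(x^{(i)},\kappa_i).$$

### D. The Sequence of Networks

The sequence consists of independent *blocks* of $r^L$ steps. The steps of a block are indexed by $(p_1,\dots,p_L)\in[r]^L$ in lexicographic order. For every nonempty prefix $(p_1,\dots,p_i)$, draw an independent uniform symbol $b(p_1,\dots,p_i)\in[B]$. The network at step $(p_1,\dots,p_L)$ is $\mathcal N(\kappa_1,\dots,\kappa_L)$ with

$$\kappa_i=\bigl(p_i,\ b(p_1,\dots,p_i)\bigr).$$

An *$i$-epoch* is a run of $r^{L-i}$ steps of a block that share a prefix of length $i$. The offline schedule will rewrite level $i$ once in every $r$ such epochs. We will apply Lemma 3 with $x^{(i)}$ equal to the online assignment just before the current $i$-epoch.

## IV. AN ONLINE ALGORITHM BELOW THE THRESHOLD

### A. Basic Update and Rounding

Let $\tau=-k\ln(1-1/k)$, so that $1-e^{-\tau}=\rho_k$ and $1<\tau<2$. Each sniffer keeps a probability vector $y_s$ over the channels, initially uniform. Define

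$$G_t(y)=\sum_v w_v\Bigl(1-\exp\Bigl(-\tau\sum_{s\in\Gamma(v)}y_{s,c(v)}\Bigr)\Bigr),$$

where $v$ ranges over the nodes at time $t$. Let $g=\nabla G_t(y)$ and $\Lambda_s=\sum_c y_{s,c}\,g_{s,c}$. An *update* with step size $\zeta$ is

$$y'_{s,c}=\frac{y_{s,c}(1+\zeta g_{s,c})+\zeta\varepsilon\Lambda_s/k}{1+\zeta(1+\varepsilon)\Lambda_s}.\tag{5}$$

A sniffer can compute it from the nodes it overhears and the vectors of the other sniffers that overhear them.

To *round* $y$, sniffer $s$ uses channel $c$ with probability

$$\hat y_{s,c}=\frac1k+\tau\Bigl(1-\frac1k\Bigr)\Bigl(y_{s,c}-\frac1k\Bigr).\tag{6}$$

Each sniffer passes from its previous distribution to the new one by a maximal coupling, independently of the others.

As in [1], there are a proactive mode and a reactive mode. Let $U_t$ be the largest weight that one sniffer can capture on one channel at time $t$.

### B. Mode-I: Proactive Operation in the Price Model

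The sniffers know $\lambda$ and a positive bound $U\ge\max_tU_t$. At each time, they perform $I=\lceil U/\lambda\rceil$ updates with $\zeta=\varepsilon/(2\lambda I)$. They then round the average of the $I$ points at which these updates were applied. All communication is local.

### C. Mode-II: Reactive Operation in the Target Model

While $G_t(y)<(1-4\varepsilon)\rho_kV_t$, the sniffers perform updates with $\zeta=\varepsilon/(2U_t)$. They then round $y$. The quantities $G_t(y)$ and $U_t$ are aggregated over the network.

**Theorem 3:** *For every $k\ge2$ and $0<\varepsilon\le1/5$, each mode is*

$$\Bigl((1-5\varepsilon)\rho_k,\ \ \frac4\varepsilon\ln\frac{2k}\varepsilon\Bigr)\text{-competitive}$$

*in its model. Mode-II performs $O(n\varepsilon^{-2}\log(k/\varepsilon))$ updates per time step.*

Since $\tau\ge1+1/(2k)$, we have $\rho_k=1-1/e+\Omega(1/k)$. Taking $\varepsilon=\Theta(1/k)$ gives the fraction $1-1/e$ with overhead $O(k\log k)$, for any number of sniffers.

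## V. NOTES

Theorem 1 transfers to the problem of [7]. Take the ground set $S\times C$ and allow at most one element per sniffer. Each $f_t$ is then a coverage function. A sniffer with no chosen element behaves like one on an unused channel, and recourse agrees with the number of switches within a factor of two. Thus the ratio $1-1/e$ in [7] cannot be raised by any constant with subpolynomial competitive recourse. This holds even with unlimited computation, parts of constant size, and a ground set that is always fully available.

In the target model, the lower bounds survive slow change. Between two hard networks, delete the old nodes one at a time and then insert the new ones one at a time, with target zero. They also survive any fixed lookahead $h$. Repeat each network $h+1$ times and consider the assignment at its first copy. In both cases we obtain an online algorithm for the original sequence that makes no more switches, while the offline cost is unchanged.

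A polynomial overhead always suffices in the target model if computation is unlimited. Following the uniform task system algorithm of [21], keep a uniform sample from the assignments that have met every target of the current phase. Resample when it fails, and start a new phase when none is left. A phase has $O(n\log k)$ resamplings in expectation, and each completed phase forces an offline switch. This algorithm is $(1,O(n^2\log k))$-competitive. So, for a fixed fraction in $(1-1/e,1]$ and a large enough fixed $k$, the optimal overhead is $n^{\Theta(1)}$.

## VI. CONCLUSION

With sufficiently many channels, the best switching overhead is independent of the number of sniffers at the fraction $1-1/e$, and polynomial at any fixed larger fraction. The cause is ignorance of the future, so better solvers and global communication do not remove the barrier. Two cases remain outside the polynomial bound. The constant $k_0$ is large, and for three channels we prove only that the overhead is bounded below $19/27$ and at least logarithmic above it. Also, the hard networks are not required to be geometric, and planar ranges may admit better algorithms.

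## APPENDIX

**Proof of Lemma 1:** Fix a claim $\kappa$ and strategies $P,P'$. Let $\pi(a\mid z)$ be the probability, given $z$, that the first part of the reading of $P$ is $a$. We define it by the same experiment when $z$ has length $J$. We write $\pi(a\mid z,\Xi)$ when we also condition on a random variable $\Xi$. A *fresh item* is the item at a uniform position of $Q$ outside the first $h$ listed positions.

*Step 1: Fresh items reveal little about $a$.* Let $\Xi$ be one of the following:

- the constraint index of a fresh item, with $d=1$;
- the variable in a uniform slot of a fresh item, with $d=1$;
- the tuple $\xi$, with $d=\ell$.

We claim that, for each fixed $h<J$,

$$\mathbb E\,\bigl\|\pi(\cdot\mid z,\Xi)-\pi(\cdot\mid z)\bigr\|_2^2\le d/J.\tag{7}$$

Let $\mathcal H$ record the first $h$ listed positions, their items, and their selected slots. Let $F$ be the unit vector that indicates the value of $a$. Given $\mathcal H$, it is a function of the other $2J-h\ge J$ items, which are independent.

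Take its orthogonal (Efron–Stein) decomposition $F=\sum_EF_E$ over subsets $E$ of those positions [22]. Revealing the items in a uniform $d$-subset $\mathcal I$ changes the conditional mean of $F$ by $\sum_{\emptyset\ne E\subseteq\mathcal I}F_E$. A fixed nonempty $E$ lies in $\mathcal I$ with probability at most $d/J$. So this change has expected squared norm at most $d/J$.

The variable $\Xi$ is independent of $\mathcal H$. It is determined by the revealed items and independent random choices. Hence the conditional expectation of the change, given $(z,\Xi)$, is $\pi(\cdot\mid z,\Xi)-\pi(\cdot\mid z)$. Jensen's inequality gives (7).

Put $\theta=\eta/4$ and $\Delta=(\theta J)^{-1/2}$. Call $a$ *live* for $z$ if $\pi(a\mid z)\ge\theta$. At most $1/\theta$ strings are live for a given $z$. By (7) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{a\text{ live}}\bigl|\pi(a\mid z,\Xi)-\pi(a\mid z)\bigr|\le\sqrt d\,\Delta.\tag{8}$$

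*Step 2: A live string nearly determines the other answers.* Let $v$ be the variable in a uniform slot of a fresh item. Appending $v$ to $z$ gives the experiment of length $h+1$, so

$$\pi(a\mid z,v)=\pi(a0\mid zv)+\pi(a1\mid zv).$$

Let $\Pi_h=\mathbb E\|\pi(\cdot\mid z)\|_2^2\in[0,1]$ at length $h$. By (7) and orthogonality of conditional expectation, $\mathbb E\|\pi(\cdot\mid z,v)\|_2^2\le\Pi_h+1/J$. Expanding the square gives

$$2\,\mathbb E\sum_a\pi(a0\mid zv)\,\pi(a1\mid zv)\le\Pi_h-\Pi_{h+1}+\frac1J.$$

From now on, expectations also include the uniform choice of $h$. The right side telescopes, and so

$$\mathbb E\sum_a\min\{\pi(a0\mid zv),\pi(a1\mid zv)\}^2\le\frac1J.\tag{9}$$

Define an assignment $g_{z,a}$ to the variables of $\Phi_\kappa$. Set $g_{z,a}(v)=1$ if $\pi(a1\mid zv)>\pi(a0\mid zv)$, and set it to 0 otherwise or if $v$ occurs in no slot. The probability that $a$ is live and the bit in the fresh slot differs from $g_{z,a}(v)$ is

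$$\mathbb E\sum_{a\text{ live}}\min\{\pi(a0\mid zv),\pi(a1\mid zv)\}\le\Delta,$$

by (9) and Cauchy–Schwarz. An item has $q+1$ slots. Therefore

$$\Pr[a\text{ is live, and the answer to a fresh item differs from }g_{z,a}\text{ in some slot}]\le(q+1)\Delta.\tag{10}$$

*Step 3: A live string determines a codeword.* Answers are valid. So, if $g_{z,a}$ violates the constraint of the fresh item, it differs from the answer in some slot. Let $\mathrm{viol}(z,a)$ be the fraction of constraints that $g_{z,a}$ violates. Combine (10) with (8), taking $\Xi$ to be the constraint index. This gives

$$\mathbb E\sum_{a\text{ live}}\pi(a\mid z)\,\mathrm{viol}(z,a)\le(q+2)\Delta.\tag{11}$$

Let $e_{z,a}\in K_\kappa$ be a codeword nearest to the restriction of $g_{z,a}$ to $X$. Their relative distance is at most $\mathrm{viol}(z,a)/\gamma$. By (11), a union bound over the entries of $\xi$, and (8) with $\Xi=\xi$,

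$$\Pr\bigl[a\text{ is live and }g_{z,a}|_\xi\ne e_{z,a}|_\xi\bigr]\le\frac{\ell(q+2)}\gamma\Delta+\sqrt\ell\,\Delta.$$

Each of the $\ell$ items that supply $a'$ is distributed as a fresh item. By (10), the probability that $a$ is live and $a'\ne g_{z,a}|_\xi$ is at most $\ell(q+1)\Delta$. Hence

$$\Pr\bigl[a\text{ is live and }a'\ne e_{z,a}|_\xi\bigr]\le c_0\ell\Delta,\qquad c_0=(q+2)(1+1/\gamma).\tag{12}$$

*Step 4: Bounding the value.* For a codeword $e$, let $\mathrm{agr}(e)=\Pr_\xi[\Theta(\xi)=e|_\xi]$. If the test passes, then one of three events occurs.

- The two strategies give the same first part $a$, and $a$ is not live. Define $\pi'$ for $P'$ as $\pi$ was defined for $P$. The extensions are independent given the probe, so by (7) this event has probability
$$\mathbb E\sum_{a\text{ not live}}\pi(a\mid z,\xi)\,\pi'(a\mid z,\xi)\le\theta+\mathbb E\|\pi(\cdot\mid z,\xi)-\pi(\cdot\mid z)\|_2\le\theta+\sqrt{\ell/J}.$$
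- The event in (12) occurs.
- Some live $a$ has $\Theta(\xi)=e_{z,a}|_\xi$. Since $\xi$ is independent of $z$, this has probability at most $\theta^{-1}\max_{e\in K_\kappa}\mathrm{agr}(e)$.

It follows that

$$\mathrm{val}(\Theta,\kappa)\le\theta+\sqrt{\ell/J}+c_0\ell\Delta+\frac1\theta\max_{e\in K_\kappa}\mathrm{agr}(e).\tag{13}$$

For each $b$, let $e_b$ attain the maximum for $\kappa=(p,b)$. These codewords are distinct, so any two of them agree on $\xi$ with probability at most $(3/4)^\ell$. Bonferroni's inequality gives

$$\sum_b\mathrm{agr}(e_b)\le1+B^2(3/4)^\ell.$$

Choose a power of two $B\ge8/(\theta\eta)$. Then choose $\ell$ with $B^2(3/4)^\ell\le1$. Finally choose $J\ge\ell$ with $\sqrt{\ell/J}+c_0\ell\Delta\le\eta/2$. None of these choices depends on $r$. The average of (13) over $b$ is at most $\eta/4+\eta/2+\eta/4=\eta$. ∎

**Proof of Lemma 2:** For a vertex $v$ of depth $j$, put $R_v=L-j+1$. The probability that none of its proper ancestors is marked is

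$$\prod_{i=1}^{j-1}\frac{L-i}{L-i+1}=\frac{R_v}L.$$

So every non-root vertex wins with probability $1/L$. A union bound over the vertices of $\mathcal A$ deeper than $L-R$ gives the last term of $\psi$.

Let $\mathcal A'$ be the rest of $\mathcal A$. Call $v\in\mathcal A'$ *exposed* if none of its ancestors outside $\mathcal A'$ is marked. By hypothesis, $v$ has at most one proper ancestor in $\mathcal A'$. That ancestor is marked with probability at most $1/(R_v+1)$. Thus

$$\Pr[v\text{ is exposed}]\le\frac{R_v/L}{1-1/(R_v+1)}=\frac{R_v+1}L.$$

A winner in $\mathcal A'$ must be exposed and marked. Condition on the marks outside $\mathcal A'$, and apply Jensen's inequality and $\ln(1-1/R_v)\ge-1/(R_v-1)$. We obtain

$$\Pr[\mathcal A'\text{ has no winner}]\ge\mathbb E\prod_{v\text{ exposed}}\Bigl(1-\frac1{R_v}\Bigr)\ge\exp\Bigl(-\sum_{v\in\mathcal A'}\frac{R_v+1}{L(R_v-1)}\Bigr).$$

On $\mathcal A'$ we have $R_v\ge R+1$, so each summand is at most $(1+2/R)/L$. ∎

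**Proof of Lemma 3:** Draw a node. Let $O_j$ be the set of strings that $Z_j$ offers on $c$ under $x$. Let $\mathcal A$ be the set of labels of the valid strings in $O_1,\dots,O_L$. The node is covered exactly when $\mathcal A$ contains a winner. The set $\mathcal A$ does not depend on the marks.

Say that a *chain* occurs if three vertices of $\mathcal A$ lie on one root-to-leaf path. The channel is independent of the cells, so (3) gives $\mathbb E|O_j|\le1$. By Lemma 2, the properties of $\psi$, and (1), the coverage is at most

$$\mathbb E\,\psi(|O_1|,\dots,|O_L|)+\Pr[\text{chain}]\le1-\frac1e+\frac2R+\Pr[\text{chain}].$$

We set aside two events. By Markov's inequality, the probability that some $|O_j|$ exceeds $H$ is at most $L/H$. Since $Z_i$ is uniform in its level, the probability that $x$ and $x^{(i)}$ differ within $Z_i$ for some $i$ is at most $\sum_id_i(x,x^{(i)})/n_i$.

Suppose that neither event occurs and there is a chain. Then there are levels $i<j<j'$ and ranks $u,u',u''\in[H]$ such that:

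- the strings of these ranks in $O_i,O_j,O_{j'}$ are valid, and their labels lie on one path;
- $x$ agrees with $x^{(i)}$ on $Z_i$.

Fix these six indices. Condition on $c$, on all copy indices, and on all tracks except track $i$. Then $Z_i=(\omega,\xi^i)$ with $\omega$ fixed. The cell $Z_j$ is a function of $Q^{i,j}$ alone, and $Z_{j'}$ is a function of $Q^{i,j'}$ alone.

Define a strategy $P$ for $\kappa_i$ as follows. On a question $Q$, take the $u'$-th string that the corresponding level-$j$ cell offers on $c$ under $x$, and return its $i$-th answer. If that string is missing or invalid, return any valid answer. Define $P'$ in the same way from level $j'$ and rank $u''$.

Suppose the three labels lie on one path. The labels at levels $j$ and $j'$ then contain the same reading $(a_i,a'_i)$, and $a'_i$ equals the table bits of the string at level $i$. So $P$ and $P'$ pass the test with the table $\Theta^{x^{(i)}}_{c,\omega,u}$. Our conditioning leaves the distribution of track $i$ unchanged. Hence the conditional probability of this event is at most $\mathrm{val}(\Theta^{x^{(i)}}_{c,\omega,u},\kappa_i)$.

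Now average over the conditioning, under which $c$ and $\omega$ are independent and uniform. Summing over $j,j',u,u',u''$ gives at most $L^2H^3\,\mathrm{val}_i(x^{(i)},\kappa_i)$ for each $i$. Finally, $2/R+L/H\le2\varepsilon/3$ by (2). ∎

**Proof of Theorem 1:** Use the sequence of Section III-D, with any number of blocks, and set $\lambda=1/N$.

*The offline schedule.* At step $(p_1,\dots,p_L)$, use the honest assignment for the secrets

$$\mu^i=\bigl(b(p_1,\dots,p_{i-1},p)\bigr)_{p\in[r]},$$

with each $g^i$ a fixed function of $\mu^i$ and $p_i$. All claims are true, so all nodes are covered.

Within a block, level $j$ of this assignment depends only on $(p_1,\dots,p_{j-1})$. It is therefore written at most $r^{j-1}$ times per block, at a cost of at most $k_0n_j$ switches each time. A block of $r^L$ steps thus costs at most $Lk_0Nr^{L-1}$ switches, and

$$\lambda W(\vec x^*)\le\frac{Lk_0}r\,T.\tag{14}$$

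*An online algorithm.* At time $t$, apply Lemma 3 with $x=x_t$. Take $x^{(i)}$ to be the algorithm's assignment just before the current $i$-epoch began. The symbol in $\kappa_i$ is uniform and independent of all networks before that epoch and of the algorithm's random choices. It is therefore independent of $x^{(i)}$. By (4) and (2), the last term in Lemma 3 has expectation at most $L^3H^3\eta=\varepsilon/3$.

Throughout an $i$-epoch, $d_i(x_t,x^{(i)})$ is at most the number of level-$i$ switches made during that epoch. The epoch has $r^{L-i}$ steps, and $r^{L-i}/n_i=\lambda$. Summing over epochs and levels gives

$$\sum_t\sum_i\frac{d_i(x_t,x^{(i)})}{n_i}\le\lambda W(\vec x).$$

Consequently

$$\mathbb E\sum_tf_t(x_t)\le\Bigl(1-\frac1e+\varepsilon\Bigr)T+\lambda\,\mathbb E\,W(\vec x),$$

which is (H2).

*The size.* The construction has $k_0\sum_jn_j$ sniffers. The numbers $m$ and $M$ are polynomial in $r$, while $k_0,L,J,\ell$ depend only on $\varepsilon$. So there is a constant $K=K(\varepsilon)$ such that at most $r^K$ sniffers are used for all $r\ge2$. Given $n$, take $r=\lfloor n^{1/K}\rfloor$ and add sniffers that overhear nothing. With $\delta=1/(2K)$ and $n$ large, $Lk_0/r\le n^{-\delta}$. Then (14) gives (H1). ∎

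**Proof of Theorem 2:** Let $r=\lfloor\log_Dn\rfloor$ and $\lambda=D^{-r}$. Identify $D^r$ of the sniffers with $[D]^r$, and identify the channels with $\mathbb Z_k$. The other sniffers overhear nothing.

A block has $r$ steps. At step $p$, draw an independent uniform map $\varphi_p:[D]\to\mathbb Z_k$ that takes each value equally often. A random node is generated as follows. Choose a uniform line of $[D]^r$ parallel to axis $p$. For each $j\in\mathbb Z_k$, choose a uniform point on it whose $p$-th coordinate lies in $\varphi_p^{-1}(j)$. These $k$ sniffers overhear the node, and its channel is uniform. Weights are again probabilities.

The assignment $x^*_s=\sum_p\varphi_p(s_p)$ gives distinct channels to the $k$ sniffers of any node. It covers all nodes of the block and costs at most $D^r$ switches. This proves (H1) with $\vartheta=1/r$.

The online assignment $x_{t-1}$ is independent of the current $\varphi_p$. Averaged over $\varphi_p$, the $k$ points form a uniform tuple of distinct points of the line. This distribution is within total variation distance $k^2/D\le\varepsilon$ of $k$ independent uniform points. Let $\nu_c$ be the fraction of the line that $x_{t-1}$ tunes to $c$. By concavity, independent points cover the node with probability

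$$\frac1k\sum_c\bigl(1-(1-\nu_c)^k\bigr)\le\rho_k.$$

Hence $\mathbb Ef_t(x_{t-1})\le\rho_k+\varepsilon$. A sniffer overhears weight at most $D^{-r}=\lambda$ on any one channel, so each switch adds at most $\lambda$ to $f_t$. Summing over $t$ proves (H2). ∎

**Proof of Theorem 3:** Put $\Upsilon=\ln(2k/\varepsilon)$.

*Rounding.* Since $\tau(1-1/k)\le1$, Eq. (6) defines a probability vector. Its right side is the tangent at $1/k$ to the concave function $1-e^{-\tau y}$. Thus $1-\hat y_{s,c}\le e^{-\tau y_{s,c}}$. The sniffers are independent, so the expected coverage after rounding $y$ is at least $G_t(y)$.

The first rounding costs at most $n$ switches. Afterwards, moving from a rounded point $y$ to a rounded point $y'$ costs at most $\frac12\|y-y'\|_1$ switches in expectation.

*One update.* Eq. (5) preserves $\sum_cy_{s,c}=1$ and the bound $y_{s,c}\ge\varepsilon/((1+\varepsilon)k)$. For any assignment $x^*$, it follows that

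$$\Psi(y,x^*)=\sum_s\ln\frac1{y_{s,x^*_s}}$$

lies in $[0,n\Upsilon]$, and that one switch of $x^*$ raises it by at most $\Upsilon$. Against a schedule $\vec x^*$, the net decrease of $\Psi$ over all updates is therefore at most $\Upsilon(n+W(\vec x^*))$.

Let $\Lambda=\sum_s\Lambda_s$. The function $G_t$ is concave and vanishes at 0, so $\Lambda\le G_t(y)$. From $y'_{s,c}\ge y_{s,c}(1-\zeta(1+\varepsilon)\Lambda_s)$ we get

$$\|y'-y\|_1\le2\zeta(1+\varepsilon)\Lambda\le4\zeta\,G_t(y).\tag{15}$$

Identify $x^*$ with its indicator vector. Then $G_t(x^*)\ge\rho_kf_t(x^*)$, and concavity gives $\langle g,x^*\rangle-\Lambda\ge G_t(x^*)-G_t(y)$. In both modes $\zeta g_{s,c}\le2\zeta U_t\le\varepsilon$, so $\ln(1+\zeta g_{s,c})\ge\zeta g_{s,c}/(1+\varepsilon)$. Hence

$$\begin{aligned}\Psi(y,x^*)-\Psi(y',x^*)&\ge\frac\zeta{1+\varepsilon}\bigl(\langle g,x^*\rangle-(1+\varepsilon)^2\Lambda\bigr)\\&\ge\frac\zeta{1+\varepsilon}\bigl(\rho_kf_t(x^*)-(1+3\varepsilon)G_t(y)\bigr).\end{aligned}\tag{16}$$

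*Mode-II.* An update occurs only if $G_t(y)<(1-4\varepsilon)\rho_kV_t$. For any $x^*$ with $f_t(x^*)\ge V_t$, the decrease in (16) is then at least $\zeta\varepsilon\rho_kf_t(x^*)/2$.

Take $x^*$ to be optimal at time $t$, so that $f_t(x^*)\ge U_t$. Each update lowers $\Psi$ by at least $\varepsilon^2\rho_k/4$. This bounds the number of updates. When the loop stops, the expected coverage is at least $(1-4\varepsilon)\rho_kV_t$.

Now take any schedule $\vec x^*$ that meets the targets. By (15), an update moves $y$ by at most $4\zeta\rho_kV_t$. This is at most $8/\varepsilon$ times the decrease of $\Psi(\cdot,x^*_t)$. Therefore

$$\mathbb E\,W(\vec x)\le n+\frac{4\Upsilon}\varepsilon\bigl(n+W(\vec x^*)\bigr).$$

*Mode-I.* Let $y^{t,1},\dots,y^{t,I}$ be the points updated at time $t$, and put $\mathcal G=\sum_t\frac1I\sum_iG_t(y^{t,i})$. By concavity, the expected total coverage is at least $\mathcal G$.

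By (15), the path of $y$ has length at most $4\zeta I\mathcal G=2\varepsilon\mathcal G/\lambda$. For each fixed $i$, the points $y^{1,i},y^{2,i},\dots$ occur in order along this path. So the path of the averages is no longer than the path of $y$, and $\lambda\,\mathbb EW(\vec x)\le\lambda n+\varepsilon\mathcal G$.

Summing (16) over all updates, with $\zeta I=\varepsilon/(2\lambda)$, gives

$$(1+3\varepsilon)\mathcal G\ge\rho_k\sum_tf_t(x^*_t)-\frac{4\lambda\Upsilon}\varepsilon\bigl(n+W(\vec x^*)\bigr).$$

Since $1-5\varepsilon\le(1-\varepsilon)/(1+3\varepsilon)\le1$, we conclude that

$$\mathbb E\Bigl[\sum_tf_t(x_t)-\lambda W(\vec x)\Bigr]\ge(1-5\varepsilon)\rho_k\sum_tf_t(x^*_t)-\frac{4\Upsilon}\varepsilon\lambda W(\vec x^*)-\lambda n\Bigl(1+\frac{4\Upsilon}\varepsilon\Bigr).$$

∎
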